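# Allele Frequency and the Minimax Risk for Broad Sense Heritability under Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broad-sense heritability is the share of phenotypic variance due to all genetic effects, interactions included. Bley, Lei, Zhou and Shen estimated it by kernel ridge regression and found a polynomial kernel the most accurate. We determine how well any method can do when the genetic effect is a polynomial of fixed degree $d$ in $p$ SNPs. We assume independent SNPs in Hardy–Weinberg equilibrium with known minor allele frequencies of at least $1/p$, errors independent of the genotypes, and bounded eighth moments. When the frequencies have a common order $q$, we find the minimax risk up to constants. For the quadratic kernel, uniformly consistent estimation is possible exactly when $n\gg\min\{(pq)^3,p\sqrt q\}$. For $d\ge3$, the sample size $p^{d/2}$ of the standard moment estimator is never optimal. The correct order is $p^{(d-1)/2}$ for common variants. The worst case over all frequencies is $p^{d/2-1/6}$, and it occurs at $q=p^{-1/3}$.

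## 1 Introduction

Heritability describes how much of the variation in a trait is genetic. Its narrow-sense version counts additive effects only, while its broad-sense version also counts dominance and epistasis. If a trait $Y$ depends on a vector $\mathbf Z$ of $p$ single nucleotide polymorphisms (SNPs) through $Y=g(\mathbf Z)+\epsilon$, with an independent error $\epsilon$, the broad-sense heritability is

$$H^2=\frac{\mathrm{Var}[g(\mathbf Z)]}{\mathrm{Var}[g(\mathbf Z)]+\sigma_\epsilon^2}.$$

The additive case is well understood for Gaussian covariates with known covariance. Dicker (2014) gave a moment estimator, closely related to the regression of Haseman and Elston (1972), whose squared error from $n$ individuals is of order $1/n+p/n^2$. Verzelen and Gassiat (2018) proved this rate optimal. Kong and Valiant (2018) extended the upper bound to features satisfying a fourth moment condition, and noted that it covers polynomial models through their feature maps. For degree $d$ this gives

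$$\frac1n+\frac{p^d}{n^2},\tag{1}$$

so that $n\gg p^{d/2}$ individuals suffice. To our knowledge, (1) is the best previous rate for general polynomials of degree $d\ge 2$. The matching lower bounds assume Gaussian features and do not apply to products of genotypes.

Bley et al. (2024) approached $H^2$ by fitting $g$ in a reproducing kernel Hilbert space (RKHS) and comparing the variance of the fitted values with that of the residuals. They bounded this estimator from above and below, and tested it on both common and rare variants. The quadratic kernel performed best. Their bounds do not say when $H^2$ can be estimated consistently, or how the answer depends on the minor allele frequencies (MAFs).

Several earlier ideas suggest that more information is available than (1) uses. Hernandez et al. (2019) estimated the additive heritability due to singletons, using the fact that carriers of more such variants have more variable phenotypes. It is classical that additive variance also grows with homozygosity (Falconer and Mackay, 1996). In smooth nonparametric regression, a random design can speed up the estimation of a constant error variance (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026).

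We determine how much can be gained for polynomial kernels, under Conditions (C1)–(C3) below. If all MAFs are of order $q$, the minimax squared error has the order of

$$\min\left\{1,\ \ \frac1n+\frac{p^d}{n^2},\ \ \frac pn+\frac{p^{d-1}}{q^2n^2},\ \ \min_{0\le k<d}(pq)^{2(d-k)-1}\Big(\frac1n+\frac{p^k}{n^2}\Big)\right\}.$$

The third term is attained by weighting individuals according to their homozygosity, and the last terms by weighting them according to their number of minor alleles. Our lower bound shows that no estimator improves on the best of these choices by more than a constant. We also find the worst case over MAFs that need not be comparable. For $d\ge3$ its sample size is $p^{d/2-1/6}$.

Section 2 presents the estimators and the lower bound. Section 3 works out the cases of common and rare variants and makes a comparison with kernel ridge regression. Section 4 discusses the assumptions, and Appendix A contains the proofs.

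*Notations*: $\|f\|_s$ is the $L^s$ norm of a random variable or of $f(\mathbf Z)$. For a kernel $B$, we put $\|B\|_2^2=\mathbb E B(\mathbf Z,\mathbf Z')^2$, with $\mathbf Z'$ an independent copy of $\mathbf Z$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed numbers $d$, $M$ and $\kappa$ introduced below.

## 2 Methodology

We observe $n$ i.i.d. pairs $(\mathbf Z_i,Y_i)$ with $\mathbf Z_i\in\{0,1,2\}^p$ and

$$Y_i=g(\mathbf Z_i)+\epsilon_i.$$

Let $\mathcal H_d$ be the RKHS of the kernel $(1+\mathbf z^T\mathbf z'/p)^d$, that is, the space of polynomials of degree at most $d$. Fix $d\ge1$ and $M\ge3$. Throughout, $n\ge2$ and $p\ge\max(64,2d)$.

- **(C1) (Genotypes)** The coordinates of $\mathbf Z$ are independent, and the $j$th is Binomial$(2,q_j)$ with known $q_j\in[1/p,1/2]$.
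- **(C2) (Errors)** The error is independent of $\mathbf Z$, with $\mathbb E\epsilon=0$, $\sigma_\epsilon^2\ge1$ and $\|\epsilon\|_8\le M$.
- **(C3) (Signal)** $g\in\mathcal H_d$ and $\|g\|_8\le M$.

For $\mathbf q=(q_1,\dots,q_p)$, the minimax risk is

$$\mathcal R_n(\mathbf q)=\inf_{\tilde H^2}\ \sup\ \mathbb E(\tilde H^2-H^2)^2,$$

where the supremum is over all errors and signals satisfying (C2) and (C3).

We use the orthogonal decomposition of Cockerham (1954). Let $\xi_{j1},\xi_{j2}$ be the two standardized allele indicators at locus $j$, and put

$$\phi_j=\frac{\xi_{j1}+\xi_{j2}}{\sqrt2},\qquad \chi_j=\xi_{j1}\xi_{j2},\qquad h_j=q_j(1-q_j),\qquad \gamma_j=\frac{1-2q_j}{\sqrt{2h_j}}.$$

The additive code $\phi_j$ and the dominance code $\chi_j$ are polynomials in $z_j$ of degrees one and two. From $\xi_{ja}^2=1+\sqrt2\gamma_j\xi_{ja}$ we obtain

$$\phi_j^2=1+\gamma_j\phi_j+\chi_j,\qquad \phi_j\chi_j=\phi_j+2\gamma_j\chi_j,\qquad \chi_j^2=1+2\gamma_j\phi_j+2\gamma_j^2\chi_j.\tag{2}$$

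For $\alpha\in\{0,1,2\}^p$, let $e_\alpha=\prod_{\alpha_j=1}\phi_j\prod_{\alpha_j=2}\chi_j$ and $|\alpha|=\sum_j\alpha_j$. The $e_\alpha$ with $|\alpha|\le d$ form an orthonormal basis of $\mathcal H_d$. Sums over $\alpha$ or $\beta$ are taken over this range.

Call $w\in\mathcal H_{2d}$ a *weight* if $\mathbb Ew=1$. Define

$$A_w(\mathbf z,\mathbf z')=\sum_{\alpha,\beta}\mathbb E[we_\alpha e_\beta]\,e_\alpha(\mathbf z)e_\beta(\mathbf z'),$$

$$\hat\sigma_w^2=\frac1n\sum_iw(\mathbf Z_i)Y_i^2-\frac1{n(n-1)}\sum_{i\ne l}A_w(\mathbf Z_i,\mathbf Z_l)Y_iY_l.\tag{3}$$

The two terms have means $\sigma_\epsilon^2+\mathbb E[wg^2]$ and $\mathbb E[wg^2]$. Thus every weight gives a quadratic unbiased estimator of $\sigma_\epsilon^2$, in the spirit of Rao (1971). With $s_Y^2$ the sample variance, let $\hat H_w^2$ be $1-\hat\sigma_w^2/\max(s_Y^2,1)$, truncated to $[0,1]$. Its risk is controlled by

$$r_\alpha(w)=\sum_\beta\big(\mathbb E[we_\alpha e_\beta]\big)^2,\qquad \Lambda(w)=\Big\|\sum_\alpha r_\alpha(w)e_\alpha^2\Big\|_2.$$

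**Proposition 1.** *Under (C1)–(C3), every weight satisfies*

$$\mathbb E(\hat H_w^2-H^2)^2\lesssim\frac{\|w\|_8^2}{n}+\frac{\Lambda(w)}{n^2}.$$

The choice $w=1$ gives the standard moment estimator. A variable weight increases the first term, but it can nearly remove the interactions of highest order from $A_w$. Our first family of weights is designed for comparable frequencies.

- **(C4) (Comparable Frequencies)** With $q=\min_jq_j$, we have $q_j\le\kappa q$ for all $j$, where $\kappa\ge1$ is fixed.

Put $\mu=pq\ge1$, which is the order of the number of minor alleles an individual carries. Let $\theta_j=q_j/(1-q_j)$, and let $P_r(\mathbf z)$ be the coefficient of $t^r$ in $\prod_j(1-t)^{z_j}(1+\theta_jt)^{2-z_j}$. For $0\le k\le d$, define

$$m_k=\max\{2(d-k)-1,\,0\},\qquad w_k=\sum_{r=0}^{m_k}P_r\prod_{l=1}^k\Big(1-\frac r{m_k+l}\Big).$$

For example, $w_d=1$ and $w_{d-1}=1-d^{-1}\sum_j(z_j-2q_j)/(1-q_j)$.

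**Proposition 2.** *Under (C1) and (C4), $w_k$ is a weight with*

$$\|w_k\|_8^2\lesssim\mu^{m_k},\qquad \Lambda(w_k)\lesssim\mu^{m_k}p^k.$$

*For $k=d$, Condition (C4) is not needed.*

The second family uses the allele count at rare loci and the dominance code at the others:

$$v_\tau=1-\frac1d\Big(\sum_{q_j<\tau}\frac{\phi_j}{\gamma_j}+\sum_{q_j\ge\tau}\chi_j\Big).$$

**Proposition 3.** *Under (C1), for $p^{-1/2}\le\tau\le1/4$,*

$$\|v_\tau\|_8^2\lesssim p,\qquad \Lambda(v_\tau)\lesssim p^{d-1}\tau^{-2}+p^d\tau.$$

*The term $p^d\tau$ can be omitted if every $q_j\ge\tau$.*

We turn to the lower bound. Genetic variance is hard to tell from noise if its covariance kernel is close to one on the diagonal and close to zero elsewhere. The next proposition quantifies this by the method of two fuzzy hypotheses (Tsybakov, 2009). The kernel need not be positive semidefinite.

**Proposition 4.** *Assume (C1). Let $B(\mathbf z,\mathbf z')=\sum_lf_l(\mathbf z)\tilde f_l(\mathbf z')$ be a finite sum with $f_l,\tilde f_l\in\mathcal H_d$ and $\|\sum_l(f_l^2+\tilde f_l^2)\|_4\le L$. Put*

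$$\Gamma(B)=n\,\mathbb E\big(1-B(\mathbf Z,\mathbf Z)\big)^2+n^2\|B\|_2^2.$$

*Then $\mathcal R_n(\mathbf q)\ge c\min\{1,1/\Gamma(B)\}$, where $c>0$ depends only on $L$ and $M$.*

The main step is to construct a kernel that matches the best of our weights. Write

$$\rho_k=\mu^{m_k}\Big(\frac1n+\frac{p^k}{n^2}\Big),\qquad \rho_*=\frac pn+\frac{p^{d-1}}{q^2n^2},\qquad \rho=\min\{\rho_0,\dots,\rho_d,\rho_*\}.$$

**Proposition 5.** *Under (C1) and (C4), there is a kernel $B$ as in Proposition 4 with $L\lesssim1$ and $\Gamma(B)\lesssim1/\rho$.*

These five propositions determine the risk.

**Theorem 6.** *For every $\mathbf q$ satisfying (C1) and (C4),*

$$\mathcal R_n(\mathbf q)\asymp\min\{1,\rho\}.$$

*The lower bound holds even if the errors are known to be Gaussian. In particular, $\mathcal R_n(\mathbf q)\to0$ if and only if $n/n^*\to\infty$, where*

$$n^*=\min\Big\{p^{d/2},\ \ p+\frac{p^{(d-1)/2}}q,\ \ \min_{0\le k<d}\big(\mu^{m_k}+\mu^{m_k/2}p^{k/2}\big)\Big\}.$$

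Since Proposition 3 does not require (C4), we also obtain the worst case over all frequencies.

**Theorem 7.** *We have*

$$\sup_{\mathbf q\in[1/p,1/2]^p}\mathcal R_n(\mathbf q)\asymp\min\Big\{1,\ \ \frac1n+\frac{p^d}{n^2},\ \ \frac pn+\frac{p^{d-1/3}}{n^2}\Big\}.$$

*For $d\ge3$, this tends to zero if and only if $n/p^{d/2-1/6}\to\infty$. That condition is already necessary when every $q_j=p^{-1/3}$.*

## 3 Examples

### 3.1 Scenario 1: Common Variants

Suppose that all MAFs lie in $[0.01,0.5]$, as in the first simulation of Bley et al. (2024), and that $p\ge100$. Then $\mu\asymp p$, and Theorem 6 becomes

$$\mathcal R_n(\mathbf q)\asymp\min\Big\{1,\ \ \frac1n+\frac{p^d}{n^2},\ \ \frac pn+\frac{p^{d-1}}{n^2}\Big\}.$$

For $d=1,2,3,4,5$, the sample size $n^*$ has order $\sqrt p,\ p,\ p,\ p^{3/2},\ p^2$. A cubic model therefore needs the same order of sample size as a quadratic one, although it has about $p$ times as many parameters.

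### 3.2 Scenario 2: Rare Variants

For the quadratic kernel, Theorem 6 gives $n^*\asymp\min\{(pq)^3,p\sqrt q\}$. Table 1 lists the regimes for $d=2$ and $d=3$.

**Table 1.** Order of $n^*$ when $\mu\asymp p^a$.

| Degree | Range of $a$ | $n^*$ | Weight |
|---|---|---|---|
| 2 | $[0,1/5]$ | $p^{3a}$ | $w_0$ |
| 2 | $[1/5,1]$ | $p^{(1+a)/2}$ | $w_1$ |
| 3 | $[0,1/7]$ | $p^{5a}$ | $w_0$ |
| 3 | $[1/7,1/3]$ | $p^{(1+3a)/2}$ | $w_1$ |
| 3 | $[1/3,2/5]$ | $p^{3a}$ | $w_1$ |
| 3 | $[2/5,2/3]$ | $p^{1+a/2}$ | $w_2$ |
| 3 | $[2/3,1]$ | $p^{2-a}$ | $v_{\min(q,1/4)}$ |

If $a<1/(4d)$, we may choose $\mu^{2d-1}\ll n\ll\sqrt p/\mu$. The probability that some minor allele occurs twice in the sample is then at most $\binom{2n}2\sum_jq_j^2\to0$. Thus $H^2$, including its epistatic part, can be estimated consistently from individuals who share no minor alleles.

### 3.3 Comparison with Kernel Ridge Regression

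For a positive semidefinite kernel matrix $\mathbf K$, let $\mathbf S=\mathbf K(\mathbf K+n\lambda_n\mathbf I)^{-1}$. The estimator of Bley et al. (2024) can be written as

$$\hat H^2_{KRR}=\frac{\mathbf Y^T\mathbf G_1\mathbf Y}{\mathbf Y^T(\mathbf G_1+\mathbf G_2)\mathbf Y},\qquad \mathbf G_1=\frac n{n-1}\mathbf S\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^T}n\Big)\mathbf S,\qquad \mathbf G_2=(\mathbf I-\mathbf S)^2.$$

**Proposition 8.** *Assume (C1) and (C4), with $n\to\infty$, $\mu\to\infty$ and $n/p^d\to0$. If $\mathbf K$ and $\lambda_n>0$ are any functions of the genotypes, the maximal risk of $\hat H^2_{KRR}$ over (C2) and (C3) stays bounded away from zero.*

For quadratic signals in this setting, the estimator needs at least order $p^2$ individuals, whereas $n\gg p\sqrt q$ suffices for $\hat H^2_{w_1}$.

## 4 Discussion

We have shown that the difficulty of estimating broad-sense heritability depends on the allele frequencies as well as on the dimension of the RKHS. For $d\ge3$ the dependence is not monotone. Allele counts are informative when variants are rare, homozygosity is informative when they are common, and the two gains balance at $q=p^{-1/3}$.

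The gains rely on a constant error variance, which Bley et al. (2024) also assume. If the variance depends on the genotype, (3) estimates $\mathbb E[w(\mathbf Z)\mathrm{Var}(\epsilon\mid\mathbf Z)]$ instead. The estimators also use independence between loci and known frequencies. The lower bounds remain valid in any larger model that drops these assumptions.

Condition (C3) replaces the uniform bound on $g$ in Bley et al. (2024) by a moment bound. This admits polygenic signals such as $p^{-1/2}\sum_j\phi_j$, whose supremum grows with $p$. Uniformly bounded polynomials form a much smaller class (Eskenazis and Ivanisvili, 2022). Our upper bounds apply to that class, but we do not claim the lower bounds for it.

Proposition 8 does not cover tuning based on the phenotypes. Our constants are not optimized, and we have run no numerical experiments. For a particular frequency vector spanning many orders of magnitude, Propositions 1 and 4 still give bounds, but the exact rate remains open.

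## Appendix A Proofs

We use the elementary bounds $\xi_{ja}^2\le1/q_j$, $\phi_j^2\le2/q_j$, $|\chi_j|\le1/q_j$ and $\gamma_j^2\le1/(2q_j)$. We also use the moment form of Bernstein's inequality. If the $x_j$ are independent and $|x_j|\le b$, then for fixed $s\ge1$,

$$\Big\|\sum_j(x_j-\mathbb Ex_j)\Big\|_s\le C_s\Big\{\Big(\sum_j\mathbb Ex_j^2\Big)^{1/2}+b\Big\},\qquad \Big\|\sum_j|x_j|\Big\|_s\le C_s\Big\{\sum_j\mathbb E|x_j|+b\Big\}.\tag{A1}$$

In particular, $Q=\sum_{j,a}\xi_{ja}^2$ satisfies $\|Q\|_s\lesssim p$ under (C1). Since $\sum_j\phi_j^2\le Q$ and $\sum_j\chi_j^2\le Q^2$,

$$\Big\|\sum_{|\alpha|=s}e_\alpha^2\Big\|_2\lesssim p^s,\qquad 0\le s\le d.\tag{A2}$$

### A.1 Proof of Proposition 1

We first prove two inequalities of a type due to Bourgain (1980). Their constants do not depend on $\mathbf q$.

Let $\Pi$ be the orthogonal projection onto $\mathcal H_d$. Then

$$\|\Pi f\|_4\lesssim\|f\|_4\qquad\text{for }f\in\mathcal H_{3d}.\tag{A3}$$

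To see this, let $T_t$ be the Markov operator that keeps each allele with probability $t$ and otherwise redraws it. It is a contraction of $L^4$, and $T_te_\alpha=t^{|\alpha|}e_\alpha$. Fix distinct $t_0,\dots,t_{3d}\in(0,1]$, and solve the Vandermonde system $\sum_lb_lt_l^s=\mathbb 1\{s\le d\}$ for $0\le s\le3d$. Then $\Pi=\sum_lb_lT_{t_l}$ on $\mathcal H_{3d}$, which proves (A3).

Next, for $F=\sum_\alpha\mathbf c_\alpha e_\alpha$ with vector coefficients,

$$\mathbb E\|F\|^4\lesssim\mathbb E\Big(\sum_\alpha\|\mathbf c_\alpha\|^2e_\alpha^2\Big)^2.\tag{A4}$$

Write $F=\sum_JF_J$, where $F_J$ collects the at most $2^d$ terms whose index $\alpha$ has support $J$. Let $\eta_j$ be independent auxiliary variables, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Put $\eta_J=\prod_{j\in J}\eta_j$.

If some locus lies in exactly one of $J_1,\dots,J_4$, then both $\mathbb E[\langle F_{J_1},F_{J_2}\rangle\langle F_{J_3},F_{J_4}\rangle]$ and $\mathbb E\prod_i\eta_{J_i}$ vanish. Otherwise $\mathbb E\prod_i\eta_{J_i}\ge1$, because the second, third and fourth moments of $\eta_j$ are $2$, $2$ and $6$. Hence

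$$\mathbb E\|F\|^4\le\mathbb E\Big(\sum_J\|F_J\|\eta_J\Big)^4\lesssim\mathbb E\Big(\sum_J\|F_J\|^2\Big)^2.$$

The last step uses hypercontractivity conditionally on $\mathbf Z$: a polynomial of degree at most $d$ in the $\eta_j$ has $L^4$ norm at most $C^d$ times its $L^2$ norm (O'Donnell, 2014, Chapter 10). Applying Cauchy–Schwarz within each $F_J$ gives (A4).

The first term of (3) has variance at most $\|w\|_4^2\|Y\|_8^4/n$. By the variance formula for U-statistics, the second has variance at most

$$\frac4n\,\mathbb E\big[Y^2\{\Pi(wg)\}^2\big]+\frac4{n^2}\,\mathbb E\big[Y_1^2Y_2^2A_w(\mathbf Z_1,\mathbf Z_2)^2\big].$$

By (A3) and Hölder's inequality, the first expectation is $\lesssim\|Y\|_4^2\|w\|_8^2\|g\|_8^2$. For the second, take $\mathbf c_\alpha=(\mathbb E[we_\alpha e_\beta])_\beta$, so that $\|F(\mathbf z)\|^2=\mathbb EA_w(\mathbf z,\mathbf Z)^2$. Using $2Y_1^2Y_2^2\le Y_1^4+Y_2^4$, symmetry and (A4), we bound it by

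$$\mathbb E\big[Y^4\|F\|^2\big]\le\|Y\|_8^4\big(\mathbb E\|F\|^4\big)^{1/2}\lesssim\Lambda(w).$$

Finally, $\mathrm{Var}\,Y\ge\sigma_\epsilon^2\ge1$ implies

$$|\hat H_w^2-H^2|\le|\hat\sigma_w^2-\sigma_\epsilon^2|+|s_Y^2-\mathrm{Var}\,Y|.$$

The last term has mean square $\lesssim1/n$, and $\|w\|_8\ge1$. ∎

### A.2 Proof of Proposition 2

For $k=d$ we have $r_\alpha=1$, and (A2) gives the result. Let $k<d$ and $m=m_k$.

Index the $2p$ alleles by $a$, give each the value $\theta_a\le1$ of its locus, and put $u_a=-\sqrt{\theta_a}\,\xi_a$. This equals $-1$ for a minor allele and $\theta_a$ otherwise. So $P_r$ is the $r$th elementary symmetric polynomial in the $u_a$. It follows that $w_k\in\mathcal H_m$ and $\mathbb Ew_k=1$.

Newton's identities and the bound $|\sum_au_a^l|\le(\sum_au_a^2)^{l/2}$ for $l\ge2$ give

$$|P_r|\lesssim\Big\{\Big|\sum_au_a\Big|+\Big(\sum_au_a^2\Big)^{1/2}\Big\}^r.$$

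Since $|u_a|\le1$ and $\sum_a\mathbb Eu_a^2=\sum_a\theta_a\lesssim\mu$, (A1) yields $\|w_k\|_8^2\lesssim\mu^m$.

Let $\omega(r)$ be the coefficient of $P_r$ in $w_k$, with $\omega(r)=0$ for $r>m$. On $\{0,\dots,m+k\}$ it agrees with a polynomial of degree $k$, because the defining product vanishes at $m+1,\dots,m+k$. Put $\nabla^i\omega(r)=\sum_l(-1)^l\binom il\omega(r+l)$. Then

$$\text{if }2i+r\le2d,\text{ we have }\nabla^i\omega(r)=0\text{ unless }i\le k\text{ and }r\le m.\tag{A5}$$

Indeed, if $r>m$, every term vanishes. If $i>k$, then $r+i\le2d-i\le m+k$, so we are taking an $i$th difference of a polynomial of degree $k$.

For a set $S$ of alleles, write $\xi_S=\prod_{a\in S}\xi_a$ and $\theta_S=\prod_{a\in S}\theta_a$. Let $|S|,|T|\le d$, $I=S\cap T$ and $J=S\triangle T$. From $\mathbb E[u_a\xi_a]=-\sqrt{\theta_a}$ and $\mathbb E[u_a\xi_a^2]=\theta_a-1$ we get

$$\begin{aligned}\mathbb E[w_k\xi_S\xi_T]&=(-1)^{|J|}\sqrt{\theta_J}\sum_{W\subseteq I}\omega(|J|+|W|)\prod_{a\in W}(\theta_a-1)\\&=(-1)^{|J|}\sqrt{\theta_J}\sum_{W\subseteq I}\theta_W\,\nabla^{|I|-|W|}\omega(|J|+|W|).\end{aligned}$$

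Since $2|I|+|J|\le2d$, (A5) applies to every term of the last sum. Put $t=|S\setminus T|+|W|$. A nonzero term must satisfy

$$t\ge|S|-k,\qquad |T\setminus S|\le m-t,$$

and its square is $\lesssim q^t\theta_{T\setminus S}$. For fixed $S$ there are boundedly many choices of $I$ and $W$. Summing over $T\setminus S$ for each choice gives a bound of order $q^t\mu^{m-t}=\mu^mp^{-t}$. Therefore

$$\sum_{|T|\le d}\big(\mathbb E[w_k\xi_S\xi_T]\big)^2\lesssim\mu^mp^{k-|S|}.$$

The $\xi_T$ with $|T|\le d$ are orthonormal, and their span contains $\mathcal H_d$. Each $e_\alpha$ is a combination of at most $2^d$ functions $\xi_S$ with $|S|=|\alpha|$, with coefficients in $[0,1]$. Hence $r_\alpha(w_k)\lesssim\mu^mp^{k-|\alpha|}$, and (A2) gives $\Lambda(w_k)\lesssim\mu^mp^k$. ∎

### A.3 Proof of Proposition 3

Call locus $j$ *rare* if $q_j<\tau$ and *common* otherwise. Write $v_\tau=1-d^{-1}\sum_j\psi_j$. The $\psi_j$ are independent and centered, with bounded variances and $|\psi_j|\le1/\tau\le\sqrt p$. So $\|v_\tau\|_8^2\lesssim p$ by (A1).

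By (2), multiplication by $\psi_j$ has the following matrix in the basis $(1,\phi_j,\chi_j)$:

$$\begin{pmatrix}0&\gamma_j^{-1}&0\\\gamma_j^{-1}&1&\gamma_j^{-1}\\0&\gamma_j^{-1}&2\end{pmatrix}\ \text{if $j$ is rare},\qquad \begin{pmatrix}0&0&1\\0&1&2\gamma_j\\1&2\gamma_j&2\gamma_j^2\end{pmatrix}\ \text{if $j$ is common}.$$

Here $\gamma_j^{-2}\le8\tau$ at rare loci, and $2\gamma_j^2\le1/\tau$ at common loci. Also, $\mathbb E[v_\tau e_\alpha e_\beta]=0$ if $\alpha$ and $\beta$ differ at more than one locus. Let $\bar\tau=\tau$ if a rare locus exists, and $\bar\tau=0$ otherwise.

Let $\nu(\alpha)$ be $|\alpha|$ minus the number of common loci with $\alpha_j=2$. At common loci $\chi_j^2\le p$, so their sum $Q'$ satisfies $\|Q'\|_s\lesssim p$ by (A1). As in (A2),

$$\Big\|\sum_{\nu(\alpha)=s}e_\alpha^2\Big\|_2\lesssim\|(Q+Q')^s\|_2\lesssim p^s.\tag{A6}$$

Suppose first that $\nu(\alpha)=d$. Then $|\alpha|=d$ and no common locus has $\alpha_j=2$, so $\mathbb E[v_\tau e_\alpha^2]=1-|\alpha|/d=0$. Any other contributing $\beta$ arises by lowering one coordinate of $\alpha$. This contributes zero at a common locus, and at most $\gamma_j^{-1}$ in absolute value at a rare one. Thus $r_\alpha\lesssim\bar\tau$.

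Suppose next that $\nu(\alpha)\le d-1$. There are three kinds of contributions to $r_\alpha$.

- The diagonal entry and changes within the support of $\alpha$ contribute $\lesssim\tau^{-2}$.
- Adding a factor $\phi_j$ at a new rare locus contributes $\lesssim p\bar\tau$ in total.
- Adding a factor $\chi_j$ at a new common locus contributes at most $p$ in total. This is possible only if $|\alpha|\le d-2$.

By (A6),

$$\Lambda(v_\tau)\lesssim p^d\bar\tau+p^{d-1}(\tau^{-2}+p\bar\tau)+p^{d-2}\,p\lesssim p^{d-1}\tau^{-2}+p^d\bar\tau.\qquad∎$$

### A.4 Proof of Proposition 4

Gaussian errors with variance in $[1,2]$ satisfy (C2), and we use no others.

We first show that $\mathcal R_n\gtrsim1/n$. By (A1), $\bar\phi=p^{-1/2}\sum_j\phi_j$ has bounded $L^8$ norm. For a small constant $t>0$, compare $g=t\bar\phi$ with $g=t(1+n^{-1/2})\bar\phi$ under $\mathcal N(0,1)$ errors. The Kullback–Leibler divergence between the samples is $t^2/2$, and the heritabilities differ by order $n^{-1/2}$. Le Cam's two-point method gives the claim.

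Now let $0<\delta\le1$, let the $\zeta_l$ be independent standard normal variables, and put

$$g_\pm=\frac{\sqrt\delta}2\sum_l\zeta_l(f_l\pm\tilde f_l).$$

Use error variance $1$ with $g_+$ and $1+\delta$ with $g_-$. Given the genotypes, $\mathbf Y$ is centered Gaussian with covariance $\boldsymbol\Sigma_\pm\succeq\mathbf I$. The difference $\boldsymbol\Delta=\boldsymbol\Sigma_+-\boldsymbol\Sigma_-$ has entries

$$\Delta_{ii'}=\delta\Big\{\frac{B(\mathbf Z_i,\mathbf Z_{i'})+B(\mathbf Z_{i'},\mathbf Z_i)}2-\mathbb 1\{i=i'\}\Big\},$$

so $\mathbb E\|\boldsymbol\Delta\|_F^2\le\delta^2\Gamma(B)$. The sum of the two conditional Kullback–Leibler divergences is

$$\tfrac12\mathrm{tr}\big(\boldsymbol\Sigma_-^{-1}\boldsymbol\Delta\boldsymbol\Sigma_+^{-1}\boldsymbol\Delta\big)\le\tfrac12\|\boldsymbol\Delta\|_F^2.$$

By Pinsker's inequality, the two laws of the data are within $\delta\sqrt{\Gamma(B)}/2$ in total variation. The Gaussian eighth moment formula also gives $\mathbb E\|g_\pm\|_8^8\le105(\delta L/2)^4$.

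Take $\delta=c_0\min\{1,\Gamma(B)^{-1/2}\}$, with $c_0$ small in terms of $L$. Then the total variation distance is at most $0.1$, and each prior satisfies (C3) with probability at least $0.9$. After conditioning both priors on (C3), the distance is at most $0.3$. Every estimator of $\sigma_\epsilon^2$ therefore errs by at least $\delta/2$, with probability at least $0.35$, under one of the two priors.

Any estimator $\tilde H^2$ may be truncated to $[0,1]$, and then

$$|(1-\tilde H^2)s_Y^2-\sigma_\epsilon^2|\le|s_Y^2-\mathrm{Var}\,Y|+2M^2|\tilde H^2-H^2|.$$

Hence $\delta^2\lesssim\mathcal R_n+1/n\lesssim\mathcal R_n$. ∎

### A.5 Proof of Proposition 5

*Step 1: Two identities.* Choose $2d-1$ disjoint blocks of $N=\lfloor p/(2d)\rfloor\asymp p$ loci. With $\mathrm{Av}_b$ denoting the average over $j$ in block $b$, define

$$U_b=\mathrm{Av}_b\,\phi_j^2,\qquad X_b=-\mathrm{Av}_b\,\gamma_j\phi_j,\qquad D_b=-\mathrm{Av}_b\,\chi_j,$$

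$$\bar h_b=\mathrm{Av}_b\,h_j,\qquad X_b'=\mathrm{Av}_b\,2h_j\gamma_j\phi_j,\qquad V_b=-\mathrm{Av}_b\,h_j\chi_j(\chi_j+4).$$

The first and third relations in (2), together with $2h_j\gamma_j^2=1-4h_j$, give

$$1=U_b+X_b+D_b,\qquad D_b=\bar h_b+X_b'+V_b.\tag{A7}$$

*Step 2: Representations and costs.* A *representation* of $F$ of bidegree $(d_1,d_2)$ is an expression $F=\sum_lf_l\tilde f_l$ with $\deg f_l\le d_1$ and $\deg\tilde f_l\le d_2$, in which $\sum_lf_l^2$ and $\sum_l\tilde f_l^2$ have $L^4$ norms $\lesssim1$. Its kernel is $B(\mathbf z,\mathbf z')=\sum_lf_l(\mathbf z)\tilde f_l(\mathbf z')$. We use the following representations.

| Factor | Pairs $(f,\tilde f)$ | Bidegree | Order of bound on $\lVert B\rVert_2^2$ |
|---|---|---|---|
| $U_b$ | $N^{-1/2}(\phi_j,\phi_j)$ | $(1,1)$ | $1/p$ |
| $F=X_b$ or $X_b'$ | $(F,1)$ or $(1,F)$ | $(1,0)$ or $(0,1)$ | $1/\mu$ |
| $D_b$ | $(D_b,1)$ or $(1,D_b)$ | $(2,0)$ or $(0,2)$ | $1/p$ |
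| $V_b$ | $(h_j/N)^{1/2}(-\chi_j,\chi_j+4)$ | $(2,2)$ | $q^2/p$ |

The last column follows from orthonormality. The moment conditions follow from (A1), since $\phi_j^2/N$, $|\gamma_j\phi_j|/N$, $|\chi_j|/N$ and $h_j\chi_j^2/N$ are all $\lesssim1/\mu\le1$. Representations on distinct blocks can be multiplied. Their bidegrees add, and all the norms multiply by independence.

Call $F$ *cheap* if $F=F_1+F_2$, where $F_1$ has a representation of bidegree $(d,d)$ with kernel $B$, and

$$n^2\|B\|_2^2+n\|F_2\|_2^2\lesssim1/\rho.$$

We refer to the left side as the cost. A combination of boundedly many cheap functions with bounded coefficients is cheap. The proposition states that the constant $1$ is cheap.

*Step 3: Words.* A *word of type* $(i,s,r)$ is a product, over distinct blocks, of $i$ factors $U$, $s$ factors $D$, and $r$ factors $X$ or $X'$. Its *length* is $2i+2s+r$. Such a word $F$ and its product representations satisfy

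$$\|F\|_2^2\lesssim p^{-s}\mu^{-r},\qquad \|B\|_2^2\lesssim p^{-(i+s)}\mu^{-r}.\tag{A8}$$

Call a word *exceptional* if its type is $(d-s,s,0)$ with $s$ odd. Every other word of length at most $2d$ has a product representation of bidegree $(d,d)$. Indeed, if $s$ is even or $r\ge1$, the factors $D$, $X$ and $X'$ can be divided between the two sides so that the degrees differ by at most one. If $s$ is odd and $r=0$, the degrees can be made $i+s\pm1$, and $i+s\le d-1$ because the word is not exceptional.

A word of length at most $2d-2$ leaves some block $b$ unused, so we may multiply it by $1=U_b+X_b+D_b$. Repeating this writes it as a sum of boundedly many words of length $2d-1$ or $2d$, each containing the original word as a factor.

*Step 4: Nonexceptional words.* Let $F$ be a nonexceptional word of length $2d-1$ or $2d$, and put $k=i+s$. Then $k\le d$ and $r\ge m_k$. Taking either $F_1=F$ or $F_2=F$, we obtain from (A8) a cost of order at most

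$$\mu^{-m_k}\min\{n^2p^{-k},\,n\}\le2/\rho_k.$$

So $F$ is cheap. By the expansion in Step 3, every word of length at most $2d$ with $r\ge1$ is cheap as well.

*Step 5: Exceptional words.* Let $F$ have type $(d-s,s,0)$ with $s$ odd. If $s=d$, taking $F_2=F$ costs $\lesssim np^{-d}\le2/\rho_d$. If $p/n\ge p^{d-1}/(q^2n^2)$, the same choice costs $\lesssim n/p\le2/\rho_*$.

In the remaining case, $s<d$ and $n^2q^2p^{-(d-1)}\le2/\rho_*$. Write $F=U_aD_bG$, where $G$ has type $(d-s-1,s-1,0)$. Substitute $U_a=1-X_a-D_a$. Then apply the second identity of (A7) to the term $D_bG$, and the first to the resulting term $\bar h_bG$. This gives

$$F=\big\{V_b+\bar h_bU_a+\bar h_bD_a\big\}G+\big\{\bar h_bX_a+X_b'-X_aD_b-D_aD_b\big\}G.$$

The second group is cheap by Step 4. Its first three words have $r=1$, and its last has length $2d$ and an even number of factors $D$.

For the first group, note that $s-1$ is even, so $G$ has a representation of bidegree $(d-2,d-2)$ with $\|B\|_2^2\lesssim p^{-(d-2)}$. Since $\bar h_b\lesssim q$, each of $V_b$, $\bar h_bU_a$ and $\bar h_bD_a$ has a representation of bidegree $(2,2)$ with $\|B\|_2^2\lesssim q^2/p$. The first group therefore costs $\lesssim n^2q^2p^{-(d-1)}\le2/\rho_*$.

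All words of length $2d-1$ or $2d$ are thus cheap. Expanding the empty word as in Step 3 shows that $1$ is cheap. ∎

### A.6 Proof of Theorem 6

Propositions 4 and 5 give the lower bound, using only Gaussian errors.

The upper bound $1$ is trivial, and Propositions 1 and 2 give $\mathcal R_n\lesssim\rho_k$ for $0\le k\le d$. If $q\ge p^{-1/2}$, Proposition 3 with $\tau=\min(q,1/4)$ gives $\mathcal R_n\lesssim\rho_*$. If $q<p^{-1/2}$, the same bound holds because $\rho_*\ge\rho_d$.

Each of the finitely many rates has the form $x/n+y^2/n^2$, which is small exactly when $n/(x+y)$ is large. This gives $n^*$. ∎

### A.7 Proof of Theorem 7

For the upper bound, apply Proposition 1 with $w=1$ and with $w=v_\tau$, where $\tau=p^{-1/3}\le1/4$.

For the lower bound, apply Theorem 6 twice. If every $q_j=1/2$, then $\rho_*$ and all $\rho_k$ with $k<d$ are at least $p/(2n)$. Hence $\mathcal R_n\gtrsim\min\{1,\rho_d,p/n\}$.

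If every $q_j=p^{-1/3}$, then $\rho_*\ge p^{d-1/3}/n^2$. Also, for $k<d$,

$$n^2\rho_k\ge p^{2m_k/3+k}=p^{d+(d-k-2)/3}\ge p^{d-1/3}.$$

Hence $\mathcal R_n\gtrsim\min\{1,\rho_d,p^{d-1/3}/n^2\}$. The larger of the two lower bounds has the stated order. The last assertions follow because $p\le p^{d/2-1/6}$ for $d\ge3$. ∎

### A.8 Proof of Proposition 8

Use $\mathcal N(0,1)$ errors and the random signal

$$g=\sqrt t\,N^{-d/2}\sum_{j_1,\dots,j_d}\zeta_{j_1\dots j_d}\,\phi_{j_1}\cdots\phi_{j_d}.$$

Here $j_b$ runs over block $b$ of Section A.5, and the $\zeta$'s are independent standard normal variables. The covariance of $g$ is $tB$, where $B$ is the kernel of $U_1\cdots U_d$.

Since $\mathbb E\|g\|_8^8\lesssim t^4$, there is a constant $t_0>0$ for which (C3) holds with probability at least $0.9$. We consider $t\in\{0,t_0\}$. The law of large numbers gives $H^2\to t/(1+t)$ in probability.

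Given the genotypes, $\mathbf Y$ is centered Gaussian with covariance $\boldsymbol\Sigma=(1+t)\mathbf I+t\boldsymbol\Delta$, where $\Delta_{ii'}=B(\mathbf Z_i,\mathbf Z_{i'})-\mathbb 1\{i=i'\}$. Because $\mathbb EU_b=1$ and $\mathrm{Var}\,U_b\lesssim1/\mu$,

$$\mathbb E\|\boldsymbol\Delta\|_F^2\lesssim n/\mu+n^2/p^d=o(n).$$

Each $\mathbf G\in\{\mathbf G_1,\mathbf G_2\}$ has $\|\mathbf G\|_{op}\le2$. So $\mathbf Y^T\mathbf G\mathbf Y/n$ has conditional mean $(1+t)\,\mathrm{tr}(\mathbf G)/n+o_p(1)$, and conditional variance at most $8\|\boldsymbol\Sigma\|_F^2/n^2=o_p(1)$. Moreover,

$$\mathrm{tr}(\mathbf G_1+\mathbf G_2)\ge\mathrm{tr}\{\mathbf S^2+(\mathbf I-\mathbf S)^2\}-1\ge n/2-1.$$

For both values of $t$ it follows that

$$\hat H^2_{KRR}=\frac{\mathrm{tr}\,\mathbf G_1}{\mathrm{tr}(\mathbf G_1+\mathbf G_2)}+o_p(1).$$

The ratio depends only on the genotypes. Put $c=t_0/(1+t_0)$. If the ratio is at least $c/2$ with probability at least $1/2$, take $t=0$. Otherwise take $t=t_0$. In either case, with probability at least $0.4-o(1)$, the signal satisfies (C3) and the estimation error exceeds $c/3$. ∎

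## References

Aronow, P. M., Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bley, O., Lei, E., Zhou, A., Shen, X. (2024). Estimating broad sense heritability via kernel ridge regression. arXiv:2411.00346.

Bourgain, J. (1980). Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle 1979–1980*, École Polytechnique.

Cockerham, C. C. (1954). An extension of the concept of partitioning hereditary variance for analysis of covariances among relatives when epistasis is present. *Genetics* 39, 859–882.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.

Dobriban, E., Mukherjee, R., Robins, J. M., Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Eskenazis, A., Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC 2022*. arXiv:2109.10162.

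Falconer, D. S., Mackay, T. F. C. (1996). *Introduction to Quantitative Genetics*, 4th ed. Longman.

Haseman, J. K., Elston, R. C. (1972). The investigation of linkage between a quantitative trait and a marker locus. *Behavior Genetics* 2, 3–19.

Hernandez, R. D., et al. (2019). Ultrarare variants drive substantial cis heritability of human gene expression. *Nature Genetics* 51, 1349–1355.

Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS 2018*. arXiv:1805.01626.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Rao, C. R. (1971). Estimation of variance and covariance components—MINQUE theory. *Journal of Multivariate Analysis* 1, 257–275.

Shen, Y., Gao, C., Witten, D., Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

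Verzelen, N., Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.
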